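# Quasi feedback forms for differential-algebraic systems with variable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Ilchmann and Trenn showed that every linear differential-algebraic control system with constant real coefficients has a quasi proportional feedback form. We determine exactly when this form exists over a differential ring whose finitely generated projective modules are free of unique rank. This covers smooth and analytic time-varying systems as well as delay systems. The form exists if, and only if, the image of the input matrix and four modules built from Wong limits are direct summands. None of these conditions is redundant, and no constant rank is required of the leading coefficient or of the intermediate Wong modules. The form can then be decoupled, and its diagonal blocks are unique up to equivalence. For analytic coefficients, it exists on a compact interval precisely when the interval avoids a discrete set, which we describe in terms of solutions. For time-invariant systems with a parameter in an open convex set, transformations as smooth as the data exist precisely when the block sizes are constant and the uncontrollable modes are locally bounded.

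**Keywords:** differential-algebraic systems, time-varying systems, systems over rings, feedback forms, Wong sequences

## 1. Introduction

We consider control systems

$$E\dot x=Ax+Bu, \tag{1.1}$$

where $E,A$ are $\ell\times n$ matrices and $B$ is an $\ell\times m$ matrix. The entries may depend on time or on parameters, or they may be polynomials in delay operators.

For constant real coefficients, a canonical form under proportional feedback is due to Loiseau, Özçaldiran, Malabre and Karcanias [16]; see [8] for a geometric derivation. Berger, Ilchmann and Trenn [2, Thm. 3.12] used augmented Wong sequences to obtain the *quasi P-feedback form* (QPFF). It separates a controllable part, an uncontrollable ordinary differential equation, and a part with only the trivial solution. A canonical form cannot be attained continuously across a point where one of its indices changes. A quasi form may survive such a change, and we determine when it does.

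The earlier results for variable coefficients that we know of have one of three restrictions.

- They assume constant ranks in each reduction step or in derivative arrays [5, 11, 14], or constant controllability indices [19].
- They allow rank changes, but concern square solvable equations without feedback [1, 6, 7].
- They work with meromorphic functions, so that singularities on a discrete set are admitted [4, 13, 24].

On the algebraic side, the feedback classification of systems with $E=I$ over commutative von Neumann regular rings is treated in [18], and pencil reduction in abelian categories in [23].

In Section 2 we define Wong sequences over a differential ring. Section 3 contains the main result, Theorem 3.6, which gives a necessary and sufficient condition for the QPFF over any projective-free differential ring. Over a field the condition always holds, and for the field $\mathbb R$ we recover the theorem of [2].

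In Section 4 we turn the condition into a dimension test for smooth coefficients on a compact interval, and into a statement about solutions for analytic coefficients. In Section 5 we obtain pointwise criteria for parameter-dependent systems and for time-invariant delay systems.

## 2. Augmented Wong sequences

Throughout, $R$ is a ring with identity, not necessarily commutative, with a derivation $r\mapsto r'$, which may be zero. **We assume that $R$ is projective-free**: every finitely generated projective left or right module is free of unique rank. Thus every direct summand of $R^k$ has a basis which extends to a basis of $R^k$. Examples are:

- fields and principal ideal domains;
- the ring $C^\infty(J)$ for an interval $J$;
- the principal ideal domain $C^\omega(J)$ of real functions analytic near a compact interval $J$;
- the ring $\mathbb R[\sigma_1,\dots,\sigma_d]$ of delay operators, by the Quillen–Suslin theorem [15].

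As in [12, 13, 24], we use the operator ring $D=R[\partial]$ with $\partial r=r\partial+r'$. Each operator can be written uniquely with its coefficients on the left, and uniquely with its coefficients on the right. Rows form left modules and columns form right modules.

A *pencil* is a matrix $P=\mathbf E\partial-\mathbf A$ with $\mathbf E,\mathbf A\in R^{\ell\times N}$. The pencil of the system $[E,A,B]$ is given by

$$N=n+m,\qquad \mathbf E=[E,0],\qquad \mathbf A=[A,B].$$

For $w\in R^N$ and $y\in R^{1\times\ell}$, put $P[w]=\mathbf Ew'-\mathbf Aw$ and $P^*[y]=(y\mathbf E)'+y\mathbf A$. The products over $D$ then satisfy

$$Pw=(\mathbf Ew)\partial+P[w],\qquad yP=\partial\,(y\mathbf E)-P^*[y]. \tag{2.1}$$

**Definition 2.1 (Wong sequences and limits).** For a pencil $P$, let $\mathcal C^0=0$, $\mathcal Z^0=0$ and

$$\mathcal C^{i+1}=\{P^*[y]\mid y\mathbf E\in\mathcal C^i\},\qquad \mathcal Z^{i+1}=\{P[w]\mid \mathbf Ew\in\mathcal Z^i\}.$$

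We set

$$\mathcal C=\bigcup_i\mathcal C^i,\qquad \mathcal Z=\bigcup_i\mathcal Z^i,\qquad \mathcal K=\{w\in R^N\mid \mathcal Cw=0\},$$

$$\mathcal R=\mathbf E\mathcal K\cap\mathcal Z,\qquad \mathcal K_1=\mathcal K\cap\mathbf E^{-1}\mathcal R,$$

and write $\mathcal C(P)$, $\mathcal Z(P)$ and so on when needed. Here $\mathbf E^{-1}$ denotes the preimage. For the pencil of a system we also set

$$\mathcal V^*=[I_n,0]\,\mathcal K,\qquad \mathcal W^*=E^{-1}\mathcal Z,\qquad \mathcal C_u=\mathcal C\begin{bmatrix}0\\ I_m\end{bmatrix}.$$

Both sequences increase by induction. Their members are submodules, by induction and the identities $P^*[ry]=rP^*[y]+r'y\mathbf E$ and $P[wr]=P[w]r+\mathbf Ewr'$. Note that $E\mathcal V^*=\mathbf E\mathcal K$.

For $R=\mathbb R$ with zero derivation, the annihilators $\mathcal K^i$ of $\mathcal C^i$ satisfy

$$\mathcal K^0=\mathbb R^N,\qquad \mathcal K^{i+1}=\mathbf A^{-1}(\mathbf E\mathcal K^i), \tag{2.2}$$

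and the spaces $E^{-1}\mathcal Z^i$ interlace the second augmented Wong sequence of [2]. Hence $\mathcal V^*,\mathcal W^*$ are the augmented Wong limits of [2], and $\mathcal R=E\mathcal V^*\cap(A\mathcal W^*+\operatorname{im}B)$.

The next result shows that $\mathcal C$ consists of all algebraic constraints, including the hidden ones.

**Proposition 2.2 (Operator description of the limits).** *Every pencil satisfies*

$$\mathcal C=R^{1\times N}\cap D^{1\times\ell}P,\qquad \mathcal Z=R^\ell\cap PD^N .$$

*Consequently, replacing $P$ by $SP\mathbf T$, with $S,\mathbf T$ invertible over $R$, has the effect*

$$\mathcal C\mapsto\mathcal C\mathbf T,\qquad (\mathcal K,\mathcal K_1)\mapsto\mathbf T^{-1}(\mathcal K,\mathcal K_1),\qquad (\mathcal Z,\mathbf E\mathcal K,\mathcal R)\mapsto S(\mathcal Z,\mathbf E\mathcal K,\mathcal R). \tag{2.3}$$

*Proof.* The inclusions "$\subseteq$" follow from (2.1) by induction. Conversely, let $y=\sum_{j=0}^k\partial^jy_j$ and $y_{k+1}=0$. Then

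$$yP=-P^*[y_0]+\sum_{j=1}^{k+1}\partial^j\big(y_{j-1}\mathbf E-P^*[y_j]\big).$$

If $yP$ has entries in $R$, every term of the sum vanishes. Descending induction gives $P^*[y_j]\in\mathcal C^{k+1-j}$, so $yP\in\mathcal C$. The same argument applies to $w=\sum_{j=0}^k w_j\partial^j$, for which

$$Pw=P[w_0]+\sum_{j=1}^{k+1}\big(\mathbf Ew_{j-1}+P[w_j]\big)\partial^j.$$

Finally, (2.3) follows because the coefficient of $\partial$ in $SP\mathbf T$ is $S\mathbf E\mathbf T$. ∎

**Lemma 2.3 (Triangular pencils).** *Let $\ell=\ell_a+\ell_b$ and $N=N_a+N_b$, and consider the block structure*

$$P=\begin{bmatrix}P_a&Q\\0&P_b\end{bmatrix},\qquad P_a=\mathbf E_a\partial-\mathbf A_a,\quad P_b=\mathbf E_b\partial-\mathbf A_b. \tag{2.4}$$

*(a) A pencil satisfies $\mathcal C=0\times R^{1\times N_b}$ and $\mathbf E\mathcal K=R^{\ell_a}\times0$ if, and only if, it has the form (2.4) with $\mathbf E_a$ right invertible over $R$ and $P_b$ left invertible over $D$. In this case $\mathcal R=\mathcal Z(P_a)\times0$.*

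*(b) If (2.4) holds and $\mathbf E_b$ is invertible, then $\mathcal Z(P)=\mathcal Z(P_a)\times0$.*

*Proof.* (a) Suppose that (2.4) holds with $\mathbf E_a$ right invertible. For a nonzero row $y_a$ over $D$, the product $y_aP_a$ has order at least one. Proposition 2.2 therefore gives $\mathcal C(P)=0\times\mathcal C(P_b)$. It also shows that $\mathcal C(P_b)=R^{1\times N_b}$ exactly when $P_b$ is left invertible. This proves "if".

For "only if", we have $\mathcal K=R^{N_a}\times0$. So the lower left block of $\mathbf E$ vanishes and $\mathbf E_a$ is surjective. Every row $y=[0,y_b]$ over $R$ satisfies $y\mathbf E\in\mathcal C$, hence $P^*[y]\in\mathcal C$. Thus the lower left block of $\mathbf A$ vanishes too, and the previous paragraph applies.

If $Pw\in R^{\ell_a}\times0$ with $w\in D^N$, then $P_bw_b=0$, so $w_b=0$. This gives the formula for $\mathcal R$.

(b) If $w_b\neq0$, then $P_bw_b$ has order at least one. Now apply Proposition 2.2. ∎

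## 3. P-feedback forms

### 3.1. P-feedback equivalence

**Definition 3.1 (P-feedback equivalence).** Two systems over $R$ with pencils $P$ and $\tilde P$ are *P-feedback equivalent* if

$$\tilde P=SP\mathbf T,\qquad \mathbf T=\begin{bmatrix}T&0\\F&V\end{bmatrix},$$

for some $S\in GL_\ell(R)$, $T\in GL_n(R)$, $V\in GL_m(R)$ and $F\in R^{m\times n}$. Explicitly,

$$[\tilde E,\tilde A,\tilde B]=[SET,\ S(AT-ET'+BF),\ SBV]. \tag{3.1}$$

These transformations form a group. In addition to (2.3), they act by

$$\mathcal C_u\mapsto\mathcal C_uV,\qquad (\mathcal V^*,\mathcal W^*)\mapsto T^{-1}(\mathcal V^*,\mathcal W^*),\qquad \operatorname{im}B\mapsto S\operatorname{im}B. \tag{3.2}$$

### 3.2. Quasi P-feedback form (QPFF)

**Definition 3.2 (QPFF).** A system over $R$ is in *QPFF* if

$$[E,A,B]=\left[\begin{bmatrix}E_{11}&E_{12}&E_{13}\\0&E_{22}&E_{23}\\0&0&E_{33}\end{bmatrix},\begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\begin{bmatrix}B_{11}&0&B_{13}\\0&0&0\\0&0&B_{33}\end{bmatrix}\right],$$

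where

1. $E_{11}$ is right invertible over $R$, $B_{11}$ is left invertible over $R$, and $P_{11}=[E_{11}\partial-A_{11},-B_{11}]$ is right invertible over $D$;
2. $E_{22}$ is invertible over $R$;
3. $P_{33}=[E_{33}\partial-A_{33},-B_{33}]$ is left invertible over $D$.

We put $P_{22}=E_{22}\partial-A_{22}$. The block rows have sizes $\ell_i$, and the parts $x_i,u_i$ of state and input have sizes $n_i,m_i$. Any size may be zero. The QPFF is *decoupled* if its off-diagonal blocks vanish.

**Remark 3.3.** (a) For $R=\mathbb R$, one-sided invertibility over $D$ means full row or column rank at every $\lambda\in\mathbb C$. So Definition 3.2 is the definition of [2]. The inequality $\ell_1<n_1+m_1$ listed there follows from condition 1 unless the first block is void.

(b) If $\sum_j\partial^jL_j$ is a left inverse of $[E_{33}\partial-A_{33},-B_{33}]$, then $-L_0B_{33}=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$. Hence condition 3 makes $B_{33}$ left invertible over $R$.

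(c) For smooth coefficients the blocks keep their meaning. The third block has only the trivial solution, even among distributions. To see that the first is controllable, let $P_{11}L=I$ and join two local solutions by any smooth function $w$. Then $w-LP_{11}w$ is a solution which joins them.

**Proposition 3.4 (Decoupling).** *Every QPFF over $R$ is P-feedback equivalent to the decoupled QPFF with the same diagonal blocks.*

*Proof.* We use the identity

$$\begin{bmatrix}I&Y\\0&I\end{bmatrix}\begin{bmatrix}P_a&Q\\0&P_b\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix}=\begin{bmatrix}P_a&Q+P_aX+YP_b\\0&P_b\end{bmatrix}.$$

First take $P_b=P_{33}$, with variables $w_b=(x_3,u_3)$. Then $\mathbf E_a$ is right invertible, and Lemma A.1(a) of the Appendix provides $X,Y$ which annihilate the upper right block. By (A.2), the columns of $X$ belonging to $u_3$ vanish. The right factor therefore only adds multiples of $x_3$ to other variables, and is a P-feedback transformation.

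Next apply Lemma A.1(b) with $P_a=P_{11}$ and $P_b=P_{22}$. The right factor adds multiples of $x_2$ to $(x_1,u_1)$, which is again admissible. ∎

**Lemma 3.5 (Wong limits of a QPFF).** *For a system in QPFF, $\mathcal C$ consists of all rows supported on $(x_3,u_3)$, and*

$$\begin{aligned}
\mathcal K_1&=\{x_2=0,\ x_3=0,\ u_3=0\},&\mathcal K&=\{x_3=0,\ u_3=0\},\\
\mathcal V^*\cap\mathcal W^*&=\{x_2=0,\ x_3=0\},&\mathcal V^*&=\{x_3=0\},\\
\mathcal R&=R^{\ell_1}\times0\times0,&E\mathcal V^*&=R^{\ell_1}\times R^{\ell_2}\times0,\\
\ker B&=\{u_1=0,\ u_3=0\},&B^{-1}(E\mathcal V^*)&=\{u_3=0\}.
\end{aligned}$$

*Moreover, $\operatorname{im}B$ is a direct summand of $R^\ell$.*

*Proof.* Lemma 2.3(a) with $P_b=P_{33}$ gives $\mathcal C$, $\mathcal K$, $\mathcal V^*$, $E\mathcal V^*$ and $\mathcal R=\mathcal Z(P_a)\times0$. Lemma 2.3(b), applied inside $P_a$, and right invertibility of $P_{11}$ give $\mathcal Z(P_a)=R^{\ell_1}\times0$. Invertibility of $E_{22}$ then yields $\mathcal K_1$ and $\mathcal V^*\cap\mathcal W^*$. The claims about $B$ hold because $B_{11}$ and $B_{33}$ are left invertible. ∎

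**Theorem 3.6 (Quasi P-feedback form).** *For a system $[E,A,B]$ over a projective-free differential ring $R$, the following are equivalent.*

*(a) The system is P-feedback equivalent to a QPFF.*

*(b) The system is P-feedback equivalent to a decoupled QPFF.*

*(c) Each of the following submodules is a direct summand:*

$$\begin{gathered}
\text{(C1) }\ \mathcal C\subseteq R^{1\times(n+m)},\qquad \text{(C2) }\ \mathcal C_u\subseteq R^{1\times m},\\
\text{(C3) }\ E\mathcal V^*\subseteq R^\ell,\qquad \text{(C4) }\ \mathcal R\subseteq R^\ell,\qquad \text{(C5) }\ \operatorname{im}B\subseteq R^\ell .
\end{gathered}$$

*In this case there are invertible matrices $T=[T_1,T_2,T_3]$, $S^{-1}=[S_1,S_2,S_3]$ and $V=[V_1,V_2,V_3]$ over $R$ with*

$$\begin{aligned}
\operatorname{im}T_1&=\mathcal V^*\cap\mathcal W^*,&\operatorname{im}[T_1,T_2]&=\mathcal V^*,\\
\operatorname{im}S_1&=\mathcal R,&\operatorname{im}[S_1,S_2]&=E\mathcal V^*,\qquad \operatorname{im}B\subseteq\operatorname{im}[S_1,S_3],\\
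\operatorname{im}V_2&=\ker B,&\operatorname{im}[V_1,V_2]&=B^{-1}(E\mathcal V^*).
\end{aligned} \tag{3.3}$$

*For every such choice, some $F$ makes $S(AT-ET'+BF)$ block upper triangular, and for every such $F$ the system (3.1) is in QPFF.*

*Proof.* Proposition 3.4 gives (a)⇔(b). Condition (c) is invariant by (2.3) and (3.2), so Lemma 3.5 gives (a)⇒(c). Now assume (c). We transform the system several times without renaming it.

*Step 1: We normalize the constraints.* By (C2), an input transformation gives $\mathcal C_u=0\times R^{1\times m_3}$. The surjection $\mathcal C\to\mathcal C_u$ splits, so its kernel $\mathcal C_x\times0$ is a summand of $\mathcal C$. By (C1) it is a summand of $R^{1\times N}$, and hence $\mathcal C_x$ is a summand of $R^{1\times n}$. A state transformation gives $\mathcal C_x=0\times R^{1\times n_3}$.

Choose $F_3\in R^{m_3\times n}$ such that the rows of $[-F_3,0,I_{m_3}]$ lie in $\mathcal C$. The feedback $F=\left[\begin{smallmatrix}0\\F_3\end{smallmatrix}\right]$ turns them into the rows of $[0,0,I_{m_3}]$ and fixes $\mathcal C_x\times0$. Write $x=(x_a,x_3)$ and $u=(u_a,u_3)$. Then $\mathcal C$ consists of all rows supported on $w_b=(x_3,u_3)$.

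*Step 2: We split off the third block.* By (C3), a left transformation gives $E\mathcal V^*=R^{\ell_a}\times0$. Lemma 2.3(a) yields (2.4), where $\mathbf E_a=[E_a,0]$ is right invertible and $P_b=P_{33}$ is left invertible. By Remark 3.3(b), $B_{33}$ is left invertible. Adding multiples of the last block row to the first therefore removes $u_3$ from the first block row. This changes neither $P_a$ nor $P_b$.

*Step 3: We split $P_a$.* Since $\mathcal R=\mathcal Z(P_a)\times0$, condition (C4) lets us arrange that $\mathcal Z(P_a)=R^{\ell_1}\times0$. Put $\ell_2=\ell_a-\ell_1$. The surjection $[0,I_{\ell_2}]E_a$ splits. Choosing bases of its kernel and of a complement gives coordinates $x_a=(x_1,x_2)$ with

$$E_a=\begin{bmatrix}E_{11}&E_{12}\\0&E_{22}\end{bmatrix},$$

where $E_{22}$ is invertible and $E_{11}$ is surjective.

If $w_a=(x_1,0,u_a)$, then $\mathbf E_aw_a\in\mathcal Z(P_a)$, and hence $P_a[w_a]\in\mathcal Z(P_a)$. So neither $x_1$ nor $u_a$ occurs in the second block row. Let $P_1=[E_{11}\partial-A_{11},-B_1]$ be the part of the first block row which acts on $(x_1,u_a)$. Lemma 2.3(b) gives $\mathcal Z(P_1)=R^{\ell_1}$. By Proposition 2.2, $P_1$ is right invertible.

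*Step 4: We remove redundant inputs.* Now $\operatorname{im}B=\operatorname{im}B_1\times0\times\operatorname{im}B_{33}$. By (C5), $\operatorname{im}B_1$ is a summand of $R^{\ell_1}$. It is therefore projective, so $\ker B_1$ is a summand as well. A transformation of $u_a$ gives $B_1=[B_{11},0]$, where $B_{11}$ maps isomorphically onto a summand and so is left invertible. This proves (a).

*Step 5: We show that every choice (3.3) works.* By (2.3), (3.2) and the group property, we may assume that the system is already in QPFF. By Lemma 3.5, the identity matrices satisfy (3.3). For any choice satisfying (3.3), the matrices $S$, $T$ and their inverses are block upper triangular. Thus $S(AT-ET'+BF)$ is block upper triangular exactly when $BF$ is, that is, when $F_{31}=0$ and $F_{32}=0$.

For such $F$, the matrix $\mathbf T$ maps each member of the chain

$$0\times\ker B\ \subseteq\ \mathcal K_1\ \subseteq\ \mathcal K \tag{3.4}$$

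onto itself. In the ordering $(u_2\mid x_1,u_1\mid x_2\mid x_3,u_3)$ it is therefore block upper triangular with invertible diagonal blocks. Since the $u_2$-columns of $P$ vanish,

$$\tilde P_{22}=S_{22}P_{22}T_{22},\qquad \tilde P_{ii}=S_{ii}P_{ii}\begin{bmatrix}T_{ii}&0\\F_{ii}&V_{ii}\end{bmatrix}\quad(i=1,3), \tag{3.5}$$

where the displayed $S_{ii},T_{ii},V_{ii}$ are invertible. So conditions 1–3 of Definition 3.2 are preserved. The zero pattern of $SBV$ follows directly from (3.3). ∎

**Remark 3.7.** Over a field every submodule is a summand. For $R=\mathbb R$, Theorem 3.6 thus contains [2, Thm. 3.12], including the freedom in the choice of bases.

Over other rings, the number of steps needed to reach the limits is not bounded in terms of $\ell,n,m$. For example, the system $\dot x=0$, $0=t^kx$ over $C^\infty([-1,1])$ has $\mathcal C^{i+1}=Rt^{k-i}$ for $0\le i\le k$.

**Example 3.8 (No condition is redundant).** Let $R=C^\infty([-1,1])$, and let $a(t)=e^{-1/t^2}$ with $a(0)=0$. Let $\mathfrak a$ be the ideal generated by $a$ and all its derivatives. The ideals $tR$ and $\mathfrak a$ are not summands. Each system below therefore violates exactly one condition.

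| System | $\mathcal C$ | $\mathcal C_u$ | $E\mathcal V^*$ | $\mathcal R$ | $\operatorname{im}B$ | Fails |
|---|---|---|---|---|---|---|
| $0=tx$ | $tR$ | $0$ | $0$ | $0$ | $0$ | (C1) |
| $\dot x_1=u,\ 0=x_2-tu$ | $R[0,1,-t]$ | $tR$ | $R\times0$ | $R\times0$ | $(1,-t)^\top R$ | (C2) |
| $t\dot x=x$ | $0$ | $0$ | $tR$ | $0$ | $0$ | (C3) |
| $\dot x_1=ax_2,\ \dot x_2=u$ | $0$ | $0$ | $R^2$ | $\mathfrak a\times R$ | $0\times R$ | (C4) |
| $\dot x=tu$ | $0$ | $0$ | $R$ | $R$ | $tR$ | (C5) |

**Proposition 3.9 (Uniqueness).** *Two P-feedback equivalent QPFFs over $R$ have the same block sizes, and their corresponding diagonal blocks are P-feedback equivalent.*

*Proof.* By Lemma 3.5, the block sizes are determined by ranks of modules, and the transformation preserves these ranks. Hence $\mathbf T$ preserves the coordinate chain (3.4), $T$ preserves $\mathcal V^*\cap\mathcal W^*\subseteq\mathcal V^*$, and $S$ preserves $\mathcal R\subseteq E\mathcal V^*$. This gives (3.5). ∎

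**Example 3.10 (A QPFF across a rank change).** On $[-1,1]$ consider

$$\dot x_1=tx_2+x_3,\qquad \dot x_2=u,\qquad \dot x_3=0,\qquad t\dot x_4=tx_3,\qquad 0=x_4-tx_3 .$$

One computes $\mathcal C=\mathcal C^1=R[0,0,-t,1,0]$ and $\mathcal V^*=\{x_4=tx_3\}$. Moreover, $e_2\in\mathcal Z^1$, $te_1\in\mathcal Z^2$ and $e_1\in\mathcal Z^3$.

Substitute $x=(\xi_1+t\xi_3,\ \xi_2,\ \xi_3,\ \xi_4+t\xi_3)$. Then subtract $t$ times the third equation from the first, and $t^2$ times the third from the fourth. The result is the decoupled QPFF

$$\{\dot\xi_1=t\xi_2,\ \ \dot\xi_2=u\},\qquad\{\dot\xi_3=0\},\qquad\{t\dot\xi_4=0,\ \ 0=\xi_4\}.$$

The rank of $E$ drops at $t=0$, so no equivalent system has constant $E$ near that point. For every $k\ge1$, the equations and their first $k-1$ derivatives form a linear system in $(x,u),\dots,(x,u)^{(k)}$. Its rank is $4k+1$ for $t\ne0$ and $4k$ for $t=0$. Thus none of these derivative arrays has constant rank, although the QPFF exists on the whole interval.

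## 4. Time-varying systems

In this section the derivation is $d/dt$, and $J$ is a compact interval of positive length.

### 4.1. Smooth coefficients

For a module $\mathcal M$ of vector functions, write $\mathcal M(t)=\{f(t)\mid f\in\mathcal M\}$.

**Corollary 4.1 (Smooth QPFF).** *A system over $C^\infty(J)$ is P-feedback equivalent to a decoupled QPFF if, and only if, the five numbers*

$$\dim\mathcal C(t),\quad \dim\mathcal C_u(t),\quad \dim(E\mathcal V^*)(t),\quad \dim\mathcal R(t),\quad \operatorname{rk}B(t)$$

*are independent of $t\in J$.*

*Proof.* A summand is the image of an idempotent matrix, whose rank is constant. Conversely, if $\dim\mathcal M(t)$ is constant, the spaces $\mathcal M(t)$ form a smooth bundle with local frames in $\mathcal M$. A finite partition of unity shows that $\mathcal M$ contains all smooth sections. So $\mathcal M$ is the image of the smooth orthogonal projector onto this bundle. Now apply Theorem 3.6. ∎

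### 4.2. Analytic coefficients

For square analytic equations, Campbell and Petzold [7] derived a standard form from properties of the solutions. We give a result of this kind for rectangular control systems. Let $E,A,B$ be real analytic on an open interval $\mathbb I$, and put

$$\mathcal S(t)=\{(x(t),u(t))\mid (x,u)\text{ is a smooth solution of (1.1) near }t\}.$$

**Definition 4.2 (Regular point).** A point $t_0\in\mathbb I$ is *regular* if the following hold.

(R1) The numbers $\dim\mathcal S(t)$, $\dim[I_n,0]\mathcal S(t)$, $\dim\mathbf E(t)\mathcal S(t)$ and $\operatorname{rk}B(t)$ are constant near $t_0$.

(R2) Every distributional solution defined near $t_0$ is, on some neighbourhood of $t_0$, a distributional limit of smooth solutions.

The equation $0=tx$ satisfies (R1) at $t_0=0$. It violates (R2), because the Dirac impulse is a solution.

**Theorem 4.3 (Analytic QPFF).** *Let $E,A,B$ be real analytic on $\mathbb I$. The points which are not regular do not accumulate in $\mathbb I$. For a compact interval $J\subset\mathbb I$, the following are equivalent.*

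*(a) The system is P-feedback equivalent over $C^\omega(J)$ to a decoupled QPFF.*

*(b) The system is P-feedback equivalent to a QPFF over $C^\infty(J')$ for some open interval $J'$ with $J\subset J'\subseteq\mathbb I$.*

*(c) Every point of $J$ is regular.*

*Proof.* The implication (a)⇒(b) is clear. Put $R=C^\omega(J)$, and let $\mathbb K$ be its field of fractions. By the Smith form, the column module of a matrix over $R$ is a summand exactly when the matrix has constant rank on $J$. The same holds for the row module.

*Step 1: We show (b)⇒(c).* Regularity is invariant under smooth P-feedback equivalence, so let the system be in QPFF. Every distributional solution has $w_b=(x_3,u_3)=0$. In coordinates $w_a=(\xi,v)$ with $\mathbf E_a=[I,0]$, the remaining equations read $\dot\xi=\Gamma\xi+Gv$. Hence $\mathcal S(t)=\{w_b=0\}$, and (R1) follows.

For (R2), write $\xi=\Phi\eta$ with a fundamental matrix $\Phi$ of $\dot\xi=\Gamma\xi$, so that $\dot\eta=\Phi^{-1}Gv$. Approximate $v$ by smooth functions $v_j$. Fix a test function $\varphi$ with integral one, and let $\eta_j$ be the primitive of $\Phi^{-1}Gv_j$ with $\langle\eta_j,\varphi\rangle=\langle\eta,\varphi\rangle$. Then the smooth solutions $(\Phi\eta_j,v_j)$ converge to $(\xi,v)$.

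*Step 2: We show discreteness.* By Theorem 3.6, the system has a QPFF over the field $\mathbb K$. The transformations, their inverses and the one-sided inverses in Definition 3.2 have only finitely many poles in $J$. Call this set $\Delta$. By Step 1, applied locally, every point of $J\setminus\Delta$ is regular. As $J$ is arbitrary, the first assertion follows.

For the rest of the proof assume (c).

*Step 3: We construct a triangular form over $R$.* Let $\mathcal K_{\mathbb K}$ be the space $\mathcal K$ computed over $\mathbb K$, and put $\mathcal N=\mathcal K_{\mathbb K}\cap R^N$. Since $R^N/\mathcal N$ is torsion-free, $\mathcal N$ is a summand.

Step 1 gives $\mathcal S(t)=\mathcal N(t)$ on $J\setminus\Delta$. Continuity of solutions gives $\mathcal S(t)\subseteq\mathcal N(t)$ on all of $J$, and (R1) gives equality. By (R1) again, $\mathbf E\mathcal N$ is a summand.

Extend bases of $\mathcal N$ and $\mathbf E\mathcal N$ to bases of $R^N$ and $R^\ell$. In these bases, Lemma 2.3(a) over $\mathbb K$ shows that $P$ has the form (2.4) with $P_b$ left invertible over $\mathbb K[\partial]$. By construction, $\mathbf E_a$ is right invertible over $R$.

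*Step 4: We show that $P_b$ is left invertible over $D=R[\partial]$.* The argument is an elementary instance of Kashiwara's theorem; see [9]. Clearing denominators gives

$$LP_b=fI$$

with $L$ over $D$ and $0\ne f\in R$. In particular, every smooth solution near a point of $J$ has $w_b=0$.

Suppose that $M=D^{1\times N_b}/D^{1\times\ell_b}P_b$ is nonzero. Being finitely generated, it has a simple quotient $M'$. Some unit row has nonzero image in $M'$, and $f$ annihilates this image. Up to a unit, $f$ is a product of factors $t-t_j$ with $t_j\in J$. Hence there are $t_0\in J$ and $0\neq e\in M'$ with $(t-t_0)e=0$. So $M'=De$ is a quotient of

$$D/D(t-t_0)\ \cong\ \operatorname{span}_{\mathbb R}\{\delta_{t_0}^{(j)}\mid j\ge0\}.$$

This module is simple, because $(t-t_0)\delta_{t_0}^{(j)}=-j\delta_{t_0}^{(j-1)}$. It is therefore isomorphic to $M'$.

The images of the unit rows now form a nonzero vector $w_b$ of distributions with $P_bw_b=0$. Let $\mathbf E_a^+$ be a right inverse of $\mathbf E_a$. With $w_a=\mathbf E_a^+\xi$, the equation $P_aw_a=-Qw_b$ is an explicit linear differential equation for $\xi$. It has a distributional solution near $t_0$. We obtain a solution of $Pw=0$ whose component $w_b$ vanishes on no neighbourhood of $t_0$. This contradicts (R2). Thus $M=0$, and $P_b$ is left invertible.

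*Step 5: We verify (C1)–(C5).* Lemma 2.3(a) and (2.3) give (C1), (C3) and $\mathcal K=\mathcal N$. Condition (C5) follows from (R1).

Let the rows of $C$ be a basis of $\mathcal C$ in the original coordinates. Then $\ker C(t)=\mathcal S(t)$. So the kernel of $C(t)\left[\begin{smallmatrix}0\\I_m\end{smallmatrix}\right]$ has the constant dimension $\dim\mathcal S(t)-\dim[I_n,0]\mathcal S(t)$. This is (C2).

Condition (C4) reflects the classical constancy of the controllability rank of analytic systems [20]. Write $\mathcal Z(P_a)=\operatorname{im}H$, which is possible since $R$ is Noetherian. There is a matrix $\Gamma$ with $P_a[\mathbf E_a^+z]=z'-\Gamma z$ for all $z$, and this map leaves $\mathcal Z(P_a)$ invariant. Hence $H'=\Gamma H+H\Lambda$ for some $\Lambda$ over $R$. For fixed $t_1\in J$ it follows that $H(t)=\Phi(t)H(t_1)\Psi(t)$ with invertible fundamental matrices $\Phi,\Psi$. So $H$ has constant rank, and $\mathcal R=\mathcal Z(P_a)\times0$ is a summand.

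Theorem 3.6 now gives (a). ∎

## 5. Parameter-dependent systems

In this section the derivation is zero, and we write $s$ for $\partial$. The *type* of a constant real or complex system is the list of block sizes of its QPFF. Its *modes* are the roots of $\det(sE_{22}-A_{22})$. Both are well defined by Proposition 3.9.

### 5.1. Smooth families

The spaces $\mathcal K_1$ and $\mathcal K$ are reducing subspaces in the sense of Van Dooren [22]. Perturbations of such spaces with fixed dimensions were studied by Demmel and Kågström [10]. The graph equation in Step 2 below goes back to Stewart [21].

**Theorem 5.1 (QPFF with parameters).** *Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $r\in\mathbb N_0\cup\{\infty,\omega\}$. For a $C^r$ family $[E,A,B](p)$, $p\in\Omega$, of constant real systems, the following are equivalent.*

*(a) There are $C^r$ maps $S,T,V,F$ on $\Omega$ which bring the system into QPFF for every $p$, with block sizes independent of $p$.*

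*(b) The type is constant and the modes are locally bounded on $\Omega$.*

*In this case the QPFF in (a) can be chosen decoupled.*

*Proof.* If (a) holds, the modes are the eigenvalues of the continuous matrix $E_{22}^{-1}A_{22}$, so (b) follows. Now assume (b).

*Step 1: We show that the chains $\mathcal K_1\subseteq\mathcal K$ and $\mathcal R\subseteq\mathbf E\mathcal K$ depend continuously on $p$.* Let $p_j\to p_0$, and choose orthonormal bases adapted to the chains at $p_j$. It suffices to show that every limit of a subsequence of these bases is adapted to the chains at $p_0$.

In the chosen bases, $P(p_j)$ is block upper triangular with three diagonal blocks $P_1^j,P_2^j,P_3^j$. In the limit bases, $P(p_0)$ has the same shape, with diagonal blocks $P_1,P_2,P_3$.

Let $\lambda\in\mathbb R$ not be a mode at $p_0$. Since the type is constant, the decoupled QPFF at $p_0$ shows that $P(p_0)(\lambda)$ has rank $\ell_1+n_2+n_3+m_3$. The first block row has only $\ell_1$ rows, so the lower right $2\times2$ block submatrix has full column rank. Therefore $\det P_2(\lambda)\ne0$, and $\ker P(p_0)(\lambda)$ lies in the span of the first group of basis vectors.

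As $\lambda$ varies, these kernels span $\mathcal K_1(p_0)$. Indeed, the Kronecker form of $[P_{11},0]$ consists of blocks of size $\varepsilon\times(\varepsilon+1)$ with kernel vectors $(1,\lambda,\dots,\lambda^\varepsilon)^\top$; see [3]. By dimension, the first groups of the two limit bases span $\mathcal K_1(p_0)$ and $\mathbf E\mathcal K_1(p_0)=\mathcal R(p_0)$.

Next write $\det P_2^j=c_j\chi_j$, where $c_j$ is the determinant of the coefficient of $s$ and $\chi_j$ is monic of degree $n_2$. The roots of $\chi_j$ are the modes at $p_j$, so its coefficients are bounded. Since $\det P_2\neq0$, we get $\lim c_j\ne0$. Thus the coefficient of $s$ in $P_2$ is invertible.

Let $\mathcal U$ be the span of the first two groups of the limit basis of $\mathbb R^N$. Then $\mathbf E\mathcal U$ is the span of the first two groups in $\mathbb R^\ell$, and it contains $\mathbf A\mathcal U$. By (2.2), $\mathcal U\subseteq\mathcal K(p_0)$. Equality holds by dimension.

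*Step 2: We show that the chains are of class $C^r$.* Let $(\mathcal X,\mathcal Y)$ be either $(\mathcal K_1,\mathcal R)$ or $(\mathcal K,\mathbf E\mathcal K)$. By Proposition 3.4, we may choose constant coordinates in which $P(p_0)=\operatorname{diag}(P_a,P_b)$ and $\mathcal X(p_0),\mathcal Y(p_0)$ are the first coordinate blocks.

By Step 1, for $p$ near $p_0$ these spaces are graphs of continuous matrices $X(p),Y(p)$ which vanish at $p_0$. They solve

$$[-Y,\ I]\;P(p)\begin{bmatrix}I\\X\end{bmatrix}=0. \tag{5.1}$$

The derivative of the left side with respect to $(X,Y)$ at $(0,0,p_0)$ is $(X,Y)\mapsto P_bX-YP_a$. If $P_bX=YP_a$, then

$$\begin{bmatrix}I&0\\Y&I\end{bmatrix}P(p_0)=P(p_0)\begin{bmatrix}I&0\\X&I\end{bmatrix}.$$

By (2.3), the two triangular matrices preserve $\mathcal Y(p_0)$ and $\mathcal X(p_0)$, respectively. Hence $Y=0$ and $X=0$, and the derivative is injective.

Compose (5.1) with a linear left inverse of this derivative. The implicit function theorem then expresses $X(p),Y(p)$ as analytic functions of the coefficients of $P(p)$.

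*Step 3: We construct the transformations.* We use two standard facts: $C^r$ vector bundles over $\Omega$ have global $C^r$ frames, and the Moore–Penrose inverse of a $C^r$ matrix of constant rank is $C^r$.

By Step 2 and the constancy of the type, the six spaces prescribed in (3.3) form $C^r$ bundles. Here we use $\mathcal V^*\cap\mathcal W^*=[I_n,0]\mathcal K_1$. So $T,V,S_1,S_2$ can be chosen of class $C^r$. The columns of $BV_3$ are independent modulo $E\mathcal V^*$, and we choose $S_3$ to contain them. Lemma 3.5 gives $\operatorname{im}B[V_1,V_2]\subseteq\mathcal R$, so (3.3) holds.

The equations for $F$ in Theorem 3.6 are linear and solvable at every $p$. Their coefficient matrix has constant rank, since the second block row of $SB$ vanishes and the third has rank $m_3$. The Moore–Penrose inverse gives a $C^r$ solution. This proves (a).

For decoupling, take $\mathbf E_a^+$ to be the Moore–Penrose inverse. Lemma A.1 holds for every pencil $Q$. So the two linear maps

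$$(X_0,Y)\mapsto P_a\mathbf E_a^+X_0+YP_{33},\qquad (X,Y)\mapsto P_{11}X+YP_{22}$$

used in Proposition 3.4 are surjective for every $p$. They therefore have $C^r$ right inverses. ∎

**Example 5.2.** Constant type alone does not suffice. The family

$$p\,\dot x_1=x_1,\qquad \dot x_2=0,\qquad 0=p\,x_2$$

has $\ell_1=n_1=0$ and $n_2=1$ for every $p$. However, $\mathcal V^*$ is the $x_1$-axis for $p\ne0$ and the $x_2$-axis for $p=0$. The mode $1/p$ is unbounded near zero.

On the other hand, constant indices are not needed. The family $p\dot x=0$, $0=x$ is in QPFF for all $p$, although its Kronecker form changes at $p=0$.

### 5.2. Delay systems

For delay systems, the transformations and their inverses should be polynomial in the delay operators. The existence of such transformations can also be tested pointwise.

**Corollary 5.3 (Polynomial QPFF).** *A system over $R=\mathbb R[\sigma_1,\dots,\sigma_d]$, with zero derivation, is P-feedback equivalent over $R$ to a decoupled QPFF if, and only if, the complex systems $[E,A,B](z)$, $z\in\mathbb C^d$, have constant type and locally bounded modes.*

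*Proof.* Necessity follows by evaluating a QPFF at $z$.

For sufficiency, Steps 1 and 2 of the preceding proof work over $\mathbb C$. They show that the space $\mathcal K_z$ of the system at $z$ depends holomorphically on $z$. Let $\mathbb K$ be the field of fractions of $R$, and put $\mathcal N=\mathcal K_{\mathbb K}\cap R^N$. Evaluating a QPFF over $\mathbb K$ shows that a basis of $\mathcal K_{\mathbb K}$ specializes to a basis of $\mathcal K_z$ outside a hypersurface.

Near any $z_0$, after permuting coordinates, we have $\mathcal K_z=\operatorname{im}\left[\begin{smallmatrix}I\\X(z)\end{smallmatrix}\right]$ with $X$ holomorphic. Outside the hypersurface, $X$ agrees with a matrix over $\mathbb K$. A rational function which extends holomorphically to $z_0$ has a reduced denominator that does not vanish there. Hence the localization of $\mathcal N$ at the maximal ideal of $z_0$ is the summand $\operatorname{im}\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$. Every maximal ideal arises in this way. So $\mathcal N$ is a summand, and its complex fibres are the spaces $\mathcal K_z$.

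The row and column modules of a matrix over $R$ with constant rank on $\mathbb C^d$ are summands. In particular, $\mathbf E\mathcal N$ is a summand. Bases adapted to $\mathcal N$ and $\mathbf E\mathcal N$ give (2.4) with $\mathbf E_a$ right invertible, as in Step 3 of Theorem 4.3.

Lemma 2.3(a), applied at each $z$, shows that $P_b$ has full column rank at every $(s,z)\in\mathbb C^{1+d}$. By the Nullstellensatz, it is left invertible over $R[s]$. This gives (C1), (C3) and $\mathcal K=\mathcal N$.

In coordinates with $P_a=[sI-\Gamma,-G]$, we have

$$\mathcal Z(P_a)=\operatorname{im}[G,\Gamma G,\dots,\Gamma^{\ell_a-1}G].$$

The same formula holds at each $z$, so this matrix has constant rank $\ell_1$. This gives (C4). Finally, the last $m$ columns of a basis matrix of $\mathcal C$ have constant rank $m_3$, and $B$ has constant rank $m_1+m_3$. So (C2) and (C5) hold, and Theorem 3.6 applies. ∎

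## 6. Conclusion

Over a projective-free differential ring, the QPFF exists exactly when five modules are direct summands, and decoupling and uniqueness need no further assumption. The form can therefore persist through changes of rank and of structural indices which rule out a constant canonical form. For analytic systems, parameter-dependent families and delay systems we obtained equivalent conditions in terms of solutions, block sizes and modes. We have not treated derivative feedback or numerical implementation.

## Appendix A. Linear matrix equations

The decoupling in [2, 3] rests on spectral conditions for Sylvester equations, which are not available over a general ring. We use division by a monic pencil instead. For constant matrices this device is classical; compare [17].

**Lemma A.1.** *Let $P_a,P_b,Q$ be pencils of compatible sizes, and let $\mathbf E_a,\mathbf E_b,\mathbf E_Q$ be their coefficients of $\partial$. The equation*

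$$Q+P_aX+YP_b=0 \tag{A.1}$$

*has a solution $X,Y$ over $R$ in each of the following cases.*

*(a) $\mathbf E_a$ has a right inverse $\mathbf E_a^+$ over $R$, and $P_b$ is left invertible over $D$. Here one may take $X=\mathbf E_a^+X_0$, and every solution of this form satisfies*

$$X_0=-\mathbf E_Q-Y\mathbf E_b. \tag{A.2}$$

*(b) $P_a$ is right invertible over $D$, and $\mathbf E_b$ has a left inverse $\mathbf E_b^+$ over $R$.*

*Proof.* (a) Let $LP_b=I$. The pencil $\Pi=P_a\mathbf E_a^+$ has leading coefficient $I$. Division with remainder gives $-QL=\Pi H+Y$, with $H$ over $D$ and $Y$ over $R$. Multiplying by $P_b$ from the right, we obtain

$$\Pi HP_b=-Q-YP_b .$$

The right side has order at most one, and multiplication by $\Pi$ raises the order of every nonzero matrix by one. So $X_0=HP_b$ has entries in $R$, and (A.1) holds with $X=\mathbf E_a^+X_0$. Comparing coefficients of $\partial$ gives (A.2).

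(b) Let $P_aL=I$ and $\Pi=\mathbf E_b^+P_b$. Division on the other side gives $-LQ=H\Pi+X$ with $X$ over $R$. Then $P_aH\Pi=-Q-P_aX$ has order at most one, so $P_aH$ has entries in $R$. Take $Y=P_aH\mathbf E_b^+$. ∎
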